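# Adding One Landmark Explains the Implicit Regularization of Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-parametric interpolation on a subset drawn from a Determinantal Point Process (DPP) behaves, on average, like penalized regression on the whole data set. Fanuel, Schreurs and Suykens derived this effect from a formula for the expected inverse of a random saddle-point matrix. We give a proof which expands one determinant along one row and sums over subsets. It does not use the principal minor expansion, the matrix determinant lemma or the value of the normalization. As originally stated, the formula is false for some test vectors, because it omits a term due to subsets of probability zero. Our argument yields the exact identity for every non-negative pair and all test vectors, and we determine the right-hand sides for which the omitted term vanishes. The formulae for ensembles of interpolators and for the Nyström error remain valid in full generality.

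## 1. Introduction

A semi-parametric model is the sum of a kernel expansion and a few prescribed functions, such as polynomials. Fitting it to $n$ points requires a linear system of order at least $n$, so it is attractive to interpolate on a small set of landmarks instead. When the landmarks are drawn from a suitable DPP, the average interpolator is a regularized regressor, although no penalty was ever imposed. This paper gives an elementary reason for this effect.

**Sampling with an extended $L$-ensemble.** Let $K\in\mathbb R^{n\times n}$ be the kernel matrix, and let $V\in\mathbb R^{n\times p}$ contain the values of the prescribed functions. For $\mathcal C\subseteq[n]=\{1,\dots,n\}$, put

$$
Q=\begin{pmatrix}K&V\\V^\top&0\end{pmatrix},\qquad
Q_{\mathcal C}=\begin{pmatrix}K_{\mathcal{CC}}&V_{\mathcal C}\\V_{\mathcal C}^\top&0\end{pmatrix},\qquad
D=\begin{pmatrix}\mathbb I_n&0\\0&0\end{pmatrix}.
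$$

Thus $Q_{\mathcal C}$ is the principal submatrix of $Q$ indexed by $\bar{\mathcal C}=\mathcal C\cup\{n+1,\dots,n+p\}$. It is the matrix of the interpolation problem on $\mathcal C$, whereas $Q+D$ is the matrix of the penalized problem on all the data. The process $DPP(K,V)$ draws $\mathcal C$ with probability proportional to $\det Q_{\mathcal C}$.

**The expected inverse.** The main theorem of Fanuel, Schreurs and Suykens [10, Theorem 4.1] asserts that, for all $\mathbf u,\mathbf v\in\mathbb R^{n+p}$,

$$
\mathbb E_{\mathcal C\sim DPP(K,V)}\big[\mathbf u_{\bar{\mathcal C}}^\top Q_{\mathcal C}^{-1}\mathbf v_{\bar{\mathcal C}}\big]=\mathbf u^\top(Q+D)^{-1}\mathbf v. \tag{1.1}
$$

Their proof starts from the principal minor expansion [16, Theorem 2.1],

$$
\sum_{\mathcal C\subseteq[n]}\det M_{\bar{\mathcal C}\bar{\mathcal C}}=\det(M+D). \tag{1.2}
$$

They apply it to $M=Q$ and to $M=Q-\mathbf v\mathbf u^\top$, subtract, and use the matrix determinant lemma on each side.

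### 1.1. Contributions

**A proof by adding one landmark.** We check directly that the average solution satisfies the penalized equations. Once weighted by probabilities, the residual at a point $i\notin\mathcal C$ equals the coefficient that $i$ receives when it is added to $\mathcal C$. Summing over $\mathcal C$ shows that the mean residual equals the mean coefficient, and this equality is the penalized system.

**The exact statement.** Identity (1.1) cannot be proved as written, since it is false (Example 2.4). The computation in [10] includes the subsets for which $Q_{\mathcal C}$ is singular. These are never sampled, but their terms need not vanish.

Theorem 3.1(i) gives the exact identity, with no restriction on the non-negative pair or on $\mathbf u,\mathbf v$. It is the identity which the computation in [10] actually establishes. Theorem 3.1(ii) gives conditions under which (1.1) holds literally, and Proposition 3.3 shows that they cover every $\mathbf v$ for which (1.1) holds for all $\mathbf u$.

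### 1.2. Related work

For $p=0$ and $K\succ0$, identity (1.1) is due to Mutný, Dereziński and Krause [17] and, independently, to Fanuel, Schreurs and Suykens [11]. The proof in [17] also rests on (1.2). The shortest argument we know differentiates (1.2) with respect to $M$. This device appears in the likelihood analysis of [3] and, recently, in [4, Lemma 7.4]. Another route shows that expectation commutes with all minors of a suitable random matrix, and hence with its adjugate [5, 6]. For least squares and projection DPPs, one classically combines Cramer's rule with the Cauchy–Binet formula; see [2, 15]. All these proofs evaluate a sum of determinants in closed form, which ours does not need to do.

Our ingredients are classical. The row expansion below is Cauchy's formula for a bordered determinant [14, Section 0.8.5]. For invertible systems, it amounts to the leave-one-out formula of Dubrule [9] and Rippa [18]. Pairing $\mathcal C$ with $\mathcal C\cup\{i\}$ underlies both the error analysis of volume sampling [8] and the Georgii–Nguyen–Zessin identity, for which see [13]. When $p=0$, sorting our sum by cardinality gives the Faddeev–LeVerrier recursion [12, Chapter IV]. We are not aware of an earlier derivation of the expected inverse along these lines.

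The effect of singular subsets is known in related settings. For $p=0$ and singular $K$, it is noted in [17, Remark 1] that equality becomes an inequality, and volume sampling has a similar support condition [7]. We have not seen the failure of (1.1) for $p\ge1$ recorded. Our comments and statement numbers refer to the arXiv version of [10].

### 1.3. Organization of the paper

Section 2 defines the process and examines its singular subsets. Section 3 contains the main theorem and its proof. Section 4 recovers the applications to interpolation and Nyström approximation. The Appendix analyses the correction term and is not needed for the main theorem.

### 1.4. Notations

Vectors are bold and their entries are not. We split $\mathbf v\in\mathbb R^{n+p}$ as $(\mathbf v_0,\mathbf v_1)\in\mathbb R^n\times\mathbb R^p$. Sets in subscript select entries, rows or columns. To *pad* a vector or matrix indexed by $\bar{\mathcal C}$ is to extend it by zeros to $[n+p]$.

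The adjugate $\operatorname{adj}(M)$ is the transposed matrix of cofactors, which equals $\det(M)M^{-1}$ when $M$ is invertible. An empty determinant equals $1$. We write $\mathbb P_{V^\perp}$ for the orthogonal projector onto $\ker V^\top$, and we set $\widetilde K=\mathbb P_{V^\perp}K\mathbb P_{V^\perp}$.

## 2. Extended $L$-ensembles and their singular subsets

The following notions are due to Barthelmé, Tremblay, Usevich and Amblard.

**Definition 2.1** (non-negative pair [1, 19]). *The pair $(K,V)$ is a Non-Negative Pair (NNP) if $K$ is symmetric, $V$ has full column rank and $\widetilde K\succeq0$.*

**Definition 2.2** (extended $L$-ensemble [1, 19]). *For a NNP $(K,V)$, the law $DPP(K,V)$ is*

$$
\Pr(\mathcal C)=\frac{\det Q_{\mathcal C}}{N},\qquad N=\sum_{\mathcal C\subseteq[n]}\det Q_{\mathcal C}.
$$

This is a probability law. Indeed, $(-1)^p\det Q_{\mathcal C}\ge0$ for every $\mathcal C$ [19, Lemma 2.6], and this number equals $\det(V_{\mathcal C})^2$ when $|\mathcal C|=p$, so that $N\neq0$.

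We call $\mathcal C$ *singular* if $\det Q_{\mathcal C}=0$. This happens whenever $V_{\mathcal C}\mathbf b=\mathbf 0$ for some $\mathbf b\ne\mathbf 0$, since $(\mathbf 0,\mathbf b)$ is then a null vector of $Q_{\mathcal C}$. Any other singularity is inherited from $Q$.

**Lemma 2.3** (null vectors). *Let $(K,V)$ be a NNP and let $V_{\mathcal C}$ have full column rank. Then every null vector of $Q_{\mathcal C}$, once padded, is a null vector of $Q$.*

*Proof.* Let $(\boldsymbol\alpha,\boldsymbol\beta)$ be the padded vector and put $\mathbf r=K\boldsymbol\alpha+V\boldsymbol\beta$. We have $V^\top\boldsymbol\alpha=\mathbf 0$ and $\mathbf r_{\mathcal C}=\mathbf 0$, so $\boldsymbol\alpha^\top\widetilde K\boldsymbol\alpha=\boldsymbol\alpha^\top\mathbf r=0$. Since $\widetilde K\succeq0$, this gives $\mathbb P_{V^\perp}\mathbf r=\widetilde K\boldsymbol\alpha=\mathbf 0$. Hence $\mathbf r=V\mathbf c$ for some $\mathbf c$, and $V_{\mathcal C}\mathbf c=\mathbf 0$ forces $\mathbf r=\mathbf 0$. ∎

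Either kind of singular subset can invalidate (1.1).

**Example 2.4** (two counterexamples). Take $n=2$, $p=1$ and $V=(1,1)^\top$.

(a) Let $K=\mathbb I_2$ and $\mathbf u=\mathbf v=(0,0,1)$. The sets $\{1\},\{2\},\{1,2\}$ have probabilities $\frac14,\frac14,\frac12$, and the last diagonal entry of $Q_{\mathcal C}^{-1}$ is $-1/|\mathcal C|$. The left side of (1.1) is $-\frac34$, while the right side is $-1$.

(b) Let $K=0$ and $\mathbf u=\mathbf v=(1,-1,0)$. The sample is a singleton and the first diagonal entry of $Q_{\mathcal C}^{-1}$ is zero, so the left side is $0$. Since $(Q+D)\mathbf v=\mathbf v$, the right side is $2$.

## 3. Implicit regularization by adding one landmark

**Theorem 3.1** (expected inverse). *Let $(K,V)$ be a NNP, let $\mathcal C\sim DPP(K,V)$ and let $\mathbf u,\mathbf v\in\mathbb R^{n+p}$.*

*(i) The matrix $Q+D$ is invertible, and*

$$
\mathbb E\big[\mathbf u_{\bar{\mathcal C}}^\top Q_{\mathcal C}^{-1}\mathbf v_{\bar{\mathcal C}}\big]=\mathbf u^\top(Q+D)^{-1}\mathbf v-\delta(\mathbf u,\mathbf v), \tag{3.1}
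$$

*where $\delta(\mathbf u,\mathbf v)=N^{-1}\sum_{\mathcal C\text{ singular}}\mathbf u_{\bar{\mathcal C}}^\top\operatorname{adj}(Q_{\mathcal C})\mathbf v_{\bar{\mathcal C}}$.*

*(ii) If at least one of $\mathbf u_1,\mathbf v_1$ is zero and at least one of $\mathbf u,\mathbf v$ is orthogonal to $\ker Q$, then $\delta(\mathbf u,\mathbf v)=0$, so (1.1) holds.*

The second condition in (ii) is automatic when $K$ is positive definite on $\ker V^\top$, because $Q$ is then invertible. This covers the Gaussian kernel and thin-plate splines on distinct points. The first condition holds in every interpolation problem, where $\mathbf v=(\mathbf y,\mathbf 0)$.

*Proof.* (i) For each $\mathcal C\subseteq[n]$, let $\mathbf a(\mathcal C)$ be the padded vector $\operatorname{adj}(Q_{\mathcal C})\mathbf v_{\bar{\mathcal C}}$. For $j\in\bar{\mathcal C}$, its entry $a_j(\mathcal C)$ is the numerator in Cramer's rule, that is, the determinant of $Q_{\mathcal C}$ with column $j$ replaced by $\mathbf v_{\bar{\mathcal C}}$. For every $i\in[n+p]$,

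$$
v_i\det Q_{\mathcal C}-\big(Q\,\mathbf a(\mathcal C)\big)_i
=\det\begin{pmatrix}Q_{\mathcal C}&\mathbf v_{\bar{\mathcal C}}\\Q_{i\bar{\mathcal C}}&v_i\end{pmatrix}
=\begin{cases}0&\text{if }i\in\bar{\mathcal C},\\a_i(\mathcal C\cup\{i\})&\text{if }i\notin\bar{\mathcal C}.\end{cases} \tag{3.2}
$$

The first equality is the expansion along the last row, in which the cofactor of $Q_{ij}$ is $-a_j(\mathcal C)$. For the second, a row is repeated if $i\in\bar{\mathcal C}$. Otherwise the determinant is the one defining $a_i(\mathcal C\cup\{i\})$, with the index $i$ listed last in both rows and columns.

Put $\mathbf s=\sum_{\mathcal C}\mathbf a(\mathcal C)$ and sum (3.2) over $\mathcal C$. For $i>n$, the right side sums to $0$. For $i\le n$, it sums to $s_i$, because $\mathcal C\cup\{i\}$ runs once through the sets containing $i$, and $a_i$ vanishes on all other sets. Therefore

$$
N\mathbf v-Q\mathbf s=D\mathbf s.
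$$

As $\mathbf v$ is arbitrary, $Q+D$ is onto, hence invertible, and $\mathbf u^\top(Q+D)^{-1}\mathbf v=\mathbf u^\top\mathbf s/N$. In this last sum, the non-singular sets give the expectation and the singular sets give $\delta(\mathbf u,\mathbf v)$.

(ii) Let $\mathcal C$ be singular. By Lemma 2.3, $Q_{\mathcal C}$ has a null vector $\mathbf z\neq\mathbf 0$ which either has the form $(\mathbf 0,\mathbf b)$ or pads to an element of $\ker Q$. In both cases, $\mathbf z$ is orthogonal to $\mathbf u_{\bar{\mathcal C}}$ or to $\mathbf v_{\bar{\mathcal C}}$. Since $\operatorname{adj}(Q_{\mathcal C})$ is symmetric, we may assume the latter. Then $\mathbf z$ is orthogonal to every column of each determinant $a_j(\mathcal C)$. So $\mathbf a(\mathcal C)=\mathbf 0$, and $\mathcal C$ contributes nothing to $\delta$. ∎

*Remark 3.2* (residuals and coefficients). Take $\mathbf v=(\mathbf y,\mathbf 0)$. Let $\alpha_i(\mathcal C)$ and $r_i(\mathcal C)$ be the kernel coefficient and the residual at point $i$ of the interpolator built on $\mathcal C$. If $i\notin\mathcal C$ and neither $\mathcal C$ nor $\mathcal C\cup\{i\}$ is singular, (3.2) reads

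$$
\Pr(\mathcal C)\,r_i(\mathcal C)=\Pr(\mathcal C\cup\{i\})\,\alpha_i(\mathcal C\cup\{i\}).
$$

The last $p$ indices are always present, so they have no residual. This is why only the kernel block is regularized.

The next result describes the correction term and shows that part (ii) is sharp.

**Proposition 3.3** (the correction term). *We have $\delta(\mathbf u,\mathbf v)=\mathbf u^\top(\Delta_+-\Delta_-)\mathbf v$, where*

$$
\Delta_\pm\succeq0,\qquad\operatorname{range}\Delta_+=\ker Q,\qquad\operatorname{range}\Delta_-=\{\mathbf 0\}\times\mathbb R^p.
$$

*For a given $\mathbf v$, identity (1.1) holds for all $\mathbf u$ if and only if $\mathbf v_1=\mathbf 0$ and $\mathbf v\perp\ker Q$. Moreover, if $p\ge1$ and any $p$ rows of $V$ are linearly independent, then*

$$
\Delta_-=\Pr(|\mathcal C|=p)\begin{pmatrix}0&0\\0&(V^\top V)^{-1}\end{pmatrix}. \tag{3.3}
$$

*Proof.* See the Appendix, where each singular subset is shown to contribute a matrix of rank at most one and of known sign. ∎

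In particular, (1.1) holds for all $\mathbf u$ and $\mathbf v$ exactly when $p=0$ and $K\succ0$.

## 4. Consequences for semi-parametric regression

We now recover Corollaries 4.2 and 5.6(ii) of [10], without assuming strict positive definiteness.

### 4.1. Averaging interpolators

Let $k$ be a symmetric kernel which is conditionally positive semi-definite with respect to functions $p_1,\dots,p_p$. This means that $K=[k(\mathbf x_i,\mathbf x_j)]$ and $V=[p_m(\mathbf x_i)]$ form a NNP for every finite set of points on which $V$ has full column rank. Fix such points $\mathbf x_1,\dots,\mathbf x_n$ and responses $\mathbf y\in\mathbb R^n$. Put $\mathbf v=(\mathbf y,\mathbf 0)$ and

$$
\mathbf u(\mathbf x)=\big(k(\mathbf x,\mathbf x_1),\dots,k(\mathbf x,\mathbf x_n),p_1(\mathbf x),\dots,p_p(\mathbf x)\big).
$$

The interpolator on $\mathcal C$ and the regressor with penalty $\gamma>0$ are

$$
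\hat f_0(\mathbf x,\mathcal C)=\mathbf u(\mathbf x)_{\bar{\mathcal C}}^\top Q_{\mathcal C}^{-1}\mathbf v_{\bar{\mathcal C}},\qquad
\hat f_\gamma(\mathbf x)=\mathbf u(\mathbf x)^\top(Q+n\gamma D)^{-1}\mathbf v.
$$

**Corollary 4.1** (mean interpolator). *If $\mathcal C\sim DPP(K/(n\gamma),V)$, then $\mathbb E[\hat f_0(\mathbf x,\mathcal C)]=\hat f_\gamma(\mathbf x)$ for every $\mathbf x$.*

*Proof.* Dividing $k$ by $n\gamma$ leaves the interpolators unchanged and reduces the claim to $n\gamma=1$. Since $\mathbf v_1=\mathbf 0$, Theorem 3.1(ii) applies once we know that $\mathbf u(\mathbf x)\perp\ker Q$.

If $\mathbf x$ is a data point, this holds because $\mathbf u(\mathbf x)$ is a row of $Q$. Otherwise, append $\mathbf x$ to the data and apply Lemma 2.3 to the enlarged pair and the subset $[n]$. Every $\mathbf z\in\ker Q$ pads to a null vector of the enlarged matrix, whose new row gives $\mathbf u(\mathbf x)^\top\mathbf z=0$. ∎

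### 4.2. Projected Nyström approximation

Let the columns of $S$ form an orthonormal basis of the vectors in $\ker V^\top$ that are supported on $\mathcal C$. Put $I(\mathcal C)=S(S^\top KS)^{-1}S^\top$. The projected Nyström approximation of [10] is $\widetilde K I(\mathcal C)\widetilde K$.

**Corollary 4.2** (mean Nyström error). *Let $\lambda>0$ and $\mathcal C\sim DPP(K/\lambda,V)$. Then*

$$
\mathbb E\big[\widetilde K-\widetilde K I(\mathcal C)\widetilde K\big]=\lambda\widetilde K(\widetilde K+\lambda\mathbb I)^{-1}.
$$

*If $Q$ is invertible, then also $\mathbb E[I(\mathcal C)]=(\widetilde K+\lambda\mathbb I)^{-1}\mathbb P_{V^\perp}$.*

*Proof.* By rescaling $K$, assume $\lambda=1$. Consider a right-hand side $(\mathbf y,\mathbf 0)$. For non-singular $\mathcal C$, the padded kernel coefficients of the interpolator have the form $S\mathbf c$ with $S^\top KS\mathbf c=S^\top\mathbf y$. As $\mathbf y$ is arbitrary, $S^\top KS$ is invertible, and these coefficients equal $I(\mathcal C)\mathbf y$.

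The kernel coefficients of the penalized system satisfy $(\widetilde K+\mathbb I)\boldsymbol\alpha=\mathbb P_{V^\perp}\mathbf y$. Theorem 3.1(ii) therefore gives

$$
\mathbb E[I(\mathcal C)]\,\mathbf y=(\widetilde K+\mathbb I)^{-1}\mathbb P_{V^\perp}\mathbf y\qquad\text{whenever }(\mathbf y,\mathbf 0)\perp\ker Q.
$$

This proves the second claim. Every $(\boldsymbol\alpha,\boldsymbol\beta)\in\ker Q$ satisfies $\widetilde K\boldsymbol\alpha=\mathbf 0$, so we may always take for $\mathbf y$ a column of $\widetilde K$. Hence $\mathbb E[I(\mathcal C)]\widetilde K=(\widetilde K+\mathbb I)^{-1}\widetilde K$, and the first claim follows. ∎

*Remark 4.3* (random design). The second moment formula in [10, Section 5.2] does need a correction. For $K=t\mathbb I$ with $t>0$, the lower right blocks of $Q_{\mathcal C}^{-1}$ and $(Q+D)^{-1}$ are $-t(V_{\mathcal C}^\top V_{\mathcal C})^{-1}$ and $-(1+t)(V^\top V)^{-1}$. Under the hypothesis of (3.3), we get

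$$
\mathbb E\big[(V_{\mathcal C}^\top V_{\mathcal C})^{-1}\big]=\frac{1+t-\Pr(|\mathcal C|=p)}{t}\,(V^\top V)^{-1}.
$$

The factor stated in [10] is $(1+t)/t$.

## 5. Discussion and conclusion

The expected inverse formula follows from a single relation between the subsets $\mathcal C$ and $\mathcal C\cup\{i\}$. No matrix is perturbed or differentiated, and $\det(Q+D)$ never appears. Apart from making the weights a probability law, positivity serves only to control the singular subsets. Example 2.4 shows that any proof of a statement about the expectation has to account for them.

## Appendix

### Proof of Proposition 3.3

For singular $\mathcal C$, let $A_{\mathcal C}$ be the padded matrix $N^{-1}\operatorname{adj}(Q_{\mathcal C})$. The adjugate of a symmetric matrix vanishes if the kernel has dimension at least two, and is a multiple of $\mathbf z\mathbf z^\top$ if the kernel is spanned by $\mathbf z$. So for any padded null vector $\mathbf z\neq\mathbf 0$ of $Q_{\mathcal C}$, we can write $A_{\mathcal C}=c\,\mathbf z\mathbf z^\top$, with $c$ possibly zero.

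Let $\Delta_+$ be the sum of the $A_{\mathcal C}$ over the singular sets for which $V_{\mathcal C}$ has full column rank. Let $-\Delta_-$ be the sum over the other singular sets.

**Sets of full rank.** By Lemma 2.3, $\mathbf z\in\ker Q$. Since $V$ is injective, $z_i\ne0$ for some $i\in\mathcal C$. For every $i\in\mathcal C$, the definition of the adjugate gives

$$
c\,z_i^2=(A_{\mathcal C})_{ii}=\Pr(\mathcal C\setminus\{i\}). \tag{A.1}
$$

Hence $c\ge0$. So $\Delta_+\succeq0$, and its range is the span of the vectors $\mathbf z$ with $c>0$, which lies in $\ker Q$.

Choose $\mathcal B$ maximal under inclusion among the sets of positive probability. For each $i\in[n]\setminus\mathcal B$, the set $\mathcal B\cup\{i\}$ is singular and of full rank, and (A.1) gives $c>0$ and $z_i\ne0$. The resulting $n-|\mathcal B|$ vectors are independent, as their coordinates in $[n]\setminus\mathcal B$ show. Since $Q_{\mathcal B}$ is invertible, $\dim\ker Q\le n-|\mathcal B|$. Therefore $\operatorname{range}\Delta_+=\ker Q$.

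**Rank-deficient sets.** Take $\mathbf z=(\mathbf 0,\mathbf b)$ with $\mathbf b\ne\mathbf 0$ and $V_{\mathcal C}\mathbf b=\mathbf 0$. For $i\in[n]\setminus\mathcal C$, apply the first equality of (3.2) with $\mathbf v$ equal to the $i$-th column of $Q$. After division by $N$, it gives

$$
\Pr(\mathcal C\cup\{i\})=-c\,(V\mathbf b)_i^2. \tag{A.2}
$$

As $V\mathbf b\ne\mathbf 0$, we get $c\le0$. So $\Delta_-\succeq0$, and its range lies in $\{\mathbf 0\}\times\mathbb R^p$.

Now choose $\mathcal B$ of size $p$ with $V_{\mathcal B}$ invertible, so that $\Pr(\mathcal B)>0$. For $\mathcal C=\mathcal B\setminus\{i\}$ with $i\in\mathcal B$, we may take for $\mathbf b$ the column of $V_{\mathcal B}^{-1}$ indexed by $i$, and (A.2) gives $c<0$. These columns span $\mathbb R^p$, so $\operatorname{range}\Delta_-=\{\mathbf 0\}\times\mathbb R^p$.

**Sharpness.** The two ranges intersect trivially, because $V$ is injective. Thus $(\Delta_+-\Delta_-)\mathbf v=\mathbf 0$ if and only if $\Delta_+\mathbf v=\Delta_-\mathbf v=\mathbf 0$. This means that $\mathbf v\perp\ker Q$ and $\mathbf v_1=\mathbf 0$.

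**Rows in general position.** Suppose that any $p$ rows of $V$ are independent. The rank-deficient sets are then those with $|\mathcal C|<p$. If $|\mathcal C|\le p-2$, the kernel of $Q_{\mathcal C}$ has dimension at least two, so $A_{\mathcal C}=0$.

For $|\mathcal C|=p-1$, define $\mathbf b$ by

$$
\mathbf w^\top\mathbf b=\det\begin{pmatrix}V_{\mathcal C}\\\mathbf w^\top\end{pmatrix}\qquad\text{for all }\mathbf w\in\mathbb R^p.
$$

Then $V_{\mathcal C}\mathbf b=\mathbf 0$, and for $i\notin\mathcal C$ we have $(V\mathbf b)_i^2=\det(V_{\mathcal C\cup\{i\}})^2=|N|\Pr(\mathcal C\cup\{i\})>0$. By (A.2), $c=-1/|N|$. The Cauchy–Binet formula, applied to the cofactors and to the determinant of $V^\top V$, gives

$$
\sum_{|\mathcal C|=p-1}\mathbf b\mathbf b^\top=\operatorname{adj}(V^\top V),\qquad\Pr(|\mathcal C|=p)=\frac{\det(V^\top V)}{|N|}.
$$

Together these prove (3.3). ∎
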